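# Selfish Followers of a Time-varying Leader on Acyclic Networks: The Cost of Depth and the Benefit of Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study followers that track a time-varying leader through noisy position measurements when no protocol is imposed on them: at every instant, each follower minimizes its own worst-case mean square error. On a fixed acyclic digraph rooted at the leader, this rule determines a unique protocol. Each follower's error is exactly a network constant times the error of a direct observer of the leader. With unit noise intensities and bounded degrees, the largest constant lies between the orders $D^2/\log^2D$ and $D^2$, where $D$ is the depth, however many redundant paths there are. Switching can break this law. For two families of layered digraphs, and a leader with known initial position and unknown velocity, activating one layer at a time beats every fixed subgraph by a factor of order at least $D/\log^2D$. In one family the constant becomes independent of the size of the network.

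## 1. Introduction

Noise in consensus networks is usually attenuated by a decreasing gain that a designer prescribes to all agents. Li and Zhang [1] formulated this task in terms of measurement-based distributed protocols. Shang [2], building on the active leader of [3], considered a leader with velocity $g(t)v_0(t)$, where $g$ is known and $v_0$ cannot be measured. The hypotheses of [2] force $g$ to be square integrable, and switching is treated there as a disturbance to be tolerated. Convergence rates of prescribed protocols were obtained in [4]. For related linear models the growth of the error with the network is also known, and it improves with the lattice dimension [5, 6].

Agents that optimize for themselves are studied in social learning. Best responses can be worse than prescribed ones [7]. Equilibria of interacting estimators are analyzed in [8, 9], and [9] shows that isolating groups can help some agents. In these models every agent has a private signal and sees its neighbors' actions exactly. Noisy observation of actions can slow learning [10], and iterated Kalman estimates react sluggishly [11]. Closest to our setting are the noisy cascades and hierarchies of Kalman filters in [12, 13]. There the agents replace their beliefs by that of the last agent, and the exponent of convergence deteriorates at every relay.

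Here we ask what happens in the model of [2] if each follower remembers its measurements and simply stays as close to the leader as it can. Is a fixed topology then better than a switching one? For cooperating agents it cannot be worse, since they may ignore any link.

We answer both questions on acyclic networks. For fixed topology, the dependence on $g$ and on time separates exactly from the dependence on the network. With unit intensities and bounded degrees, the worst network factor is $D^{2-o(1)}$, so a lattice of any dimension has the same exponent as a chain. On suitable layered networks, when the leader's initial position is known, switching improves on every fixed subgraph by an unbounded factor. It brings selfish followers within a logarithmic factor of the best cooperative linear protocol. To our knowledge these results are new.

Two tools are borrowed. One is the isometry behind Khmaladze's transform [14], which for a constant leader is that of the Cesàro operator [15]. The other is a Bode-type logarithmic integral, as used for vehicle strings in [16].

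Section 2 defines the selfish protocol, and Section 3 treats fixed and then switching topologies. Section 4 evaluates the formulas, and Section 5 lists what remains open.

## 2. Problem formulation

Let $\mathcal G$ be a digraph on $\{0,1,\dots,n\}$ with arc set $\mathcal E$. Vertex $0$ is the leader. An arc $(j,i)$ means that follower $i$ measures agent $j$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. Let $d_i$ be the directed distance from $0$ to $i$, and let $D=\max_i d_i$ be the *depth*.

As in [2], the agents obey
$$\dot x_0=g(t)v_0,\qquad \dot v_0=a_0(t),\qquad \dot x_i=u_i\quad(i\ge1),$$
where $g>0$ and $a_0$ are known and piecewise continuous. While the arc $(j,i)$ is present, follower $i$ receives
$$dY_{ji}=x_j\,dt+\sigma_{ji}\,dW_{ji},$$
where $\sigma_{ji}>0$ and the $W_{ji}$ are independent standard Brownian motions.

Put $G(t)=\int_0^tg$. After subtracting the known part of the leader's motion from all positions, we have $x_0(t)=\phi(t)^T\theta$ with
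$$\phi=(1,G)^T,\qquad \theta=(x_0(0),v_0(0))^T.$$
If $x_0(0)$ is known, we take instead $\phi=G$ and $\theta=v_0(0)$. In both cases $J(t)=\int_0^t\phi\phi^T$ is positive definite for $t>0$. Define
$$p(t)=\phi(t)^TJ(t)^{-1}\phi(t).$$
This is the mean square error of least squares when the leader is measured directly with unit intensity.

The input $u_i$ is unconstrained and, as in [2], may contain white noise. We therefore describe a protocol by giving $x_i(t)$, $t>0$, as a function of the measurements of follower $i$ up to time $t$.

**Definition.** A protocol is *selfish* if, for every $i\ge1$ and $t>0$, the position $x_i(t)$ minimizes $\sup_\theta E_\theta(X-x_0(t))^2$ among all measurable functions $X$ of those measurements.

**Remark 1.** *On an acyclic digraph a follower cannot influence its own measurements, so a selfish protocol is a Nash equilibrium. Nonlinear deviations are allowed, and the topology is known to all agents. The start is diffuse, as for a Kalman filter without a prior: no initial positions are prescribed, and integrals starting at $0$ are mean square limits.*

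## 3. Convergence analysis

We use the following assumptions, the last one only in Section 3.2.

**(A1)** Every follower is reachable from the leader.

**(A2)** $\mathcal G$ has no directed cycle.

**(A3)** The initial position $x_0(0)$ is known, and all $\sigma_{ji}=1$.

Selfish positions will be identified by a standard criterion.

**Lemma 1.** *Let $(Y_\alpha)$ be a Gaussian family whose mean is linear in $\theta$ and whose covariance does not depend on $\theta$. Let $X$ be a linear combination of the $Y_\alpha$ with $E_\theta X=c^T\theta$ and $\operatorname{Var}X>0$. Suppose that some $\eta$ satisfies $\operatorname{Cov}(X,Y_\alpha)=E_\eta Y_\alpha$ for all $\alpha$. Then $X$ is the almost surely unique minimax estimator of $c^T\theta$ under squared loss.*

**Proof.** The law under $\theta+s\eta$ has density $\exp\big(s(X-c^T\theta)-s^2\operatorname{Var}X/2\big)$ with respect to the law under $\theta$. Hence $X$ is sufficient on this line, and its mean $c^T\theta+s\operatorname{Var}X$ ranges over $\mathbb R$.

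Suppose that $X'$ has worst-case risk at most $\operatorname{Var}X$ and differs from $X$ with positive probability under $\theta$. By strict convexity, $E[(X+X')/2\mid X]$ has risk below $\operatorname{Var}X$ on the whole line. This contradicts the admissibility of a scalar normal observation as an estimator of its mean [17]. $\Box$

### 3.1. Fixed topology

Set $\kappa_t(s)=\phi(t)^TJ(t)^{-1}\phi(s)$ for $0<s<t$, and $(T\psi)(t)=\int_0^t\kappa_t\psi$. For a horizon $\tau>0$, let $\mathcal K\subset L^2(0,\tau)$ be the span of the components of $\phi$. Then
$$\kappa_\tau\in\mathcal K,\qquad\|\kappa_\tau\|^2=p(\tau),\qquad\langle\kappa_\tau,x_0\rangle=x_0(\tau).$$

**Lemma 2** (cf. [14, 15])**.** *The operator $V_\tau=(1-T)^*$ is an isometry of $L^2(0,\tau)$, and $\ker V_\tau^*=\mathcal K$.*

**Proof.** For $m(t)=\int_0^t\phi\psi$ we have
$$(m^TJ^{-1}m)'=\psi^2-(\psi-T\psi)^2,\qquad 0\le m^TJ^{-1}m\le\int_0^t\psi^2.$$
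Integration gives $\|(1-T)\psi\|^2=\|\psi\|^2-\|\Pi\psi\|^2$, where $\Pi$ is the orthogonal projection onto $\mathcal K$. Thus $1-T$ is a partial isometry with kernel $\mathcal K$.

It remains to show that its adjoint is injective. If $\psi=T^*\psi$, then $\psi=\phi^Ty$ with $y(s)=\int_s^\tau J^{-1}\phi\psi$. Hence $y'=-J^{-1}\phi\phi^Ty$ and $y(\tau)=0$, so $\psi=0$. $\Box$

Let $\mathcal R$ be the set of real rational functions with no pole in $|z|\le1$. We give it the inner product $\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}a(e^{\mathrm i\omega})\overline{b(e^{\mathrm i\omega})}\,d\omega$, summed over components for vectors. By Lemma 2 the spaces $V_\tau^k\mathcal K$, $k\ge0$, are mutually orthogonal. Therefore
$$\langle a(V_\tau)\kappa,\,b(V_\tau)\kappa'\rangle=\langle a,b\rangle\langle\kappa,\kappa'\rangle\qquad(a,b\in\mathcal R,\ \kappa,\kappa'\in\mathcal K).\tag{1}$$
Finally, put
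$$\Lambda(\rho,\sigma)=\tfrac12\big(\sigma+\sqrt{\sigma^2+4\rho^2}\big)\in[\rho+\sigma/2,\ \rho+\sigma].$$

**Theorem 1.** *Under (A1) and (A2), the selfish protocol exists and each $x_i(t)$ is almost surely unique. There are constants $\rho_i>0$, depending only on $\mathcal G$ and the noise intensities, such that*
$$E_\theta(x_i(t)-x_0(t))^2=\rho_i^2\,p(t)$$
*for all $g$, $a_0$, $\theta$ and $t>0$. With $\rho_0=0$, we have $\rho_i\le\Lambda(\rho_j,\sigma_{ji})$ for every $j\in\mathcal N_i$. Equality holds if $\mathcal N_i=\{j\}$.*

**Proof.** For $h=(h_e)\in\mathcal R^{\mathcal E}$ and $\psi\in L^2(0,\tau)$, write
$$I_\tau(h,\psi)=\sum_{e\in\mathcal E}\int_0^\tau\big(h_e(V_\tau)\psi\big)\,dW_e.$$
We prove by induction along a topological order that
$$x_i(t)-x_0(t)=I_t(h_i,\kappa_t),\qquad |h_i(z)|=\rho_i\ \text{ for }|z|=1.\tag{2}$$
Here $h_0=0$, and $h_i$ is supported on the arcs that enter $i$ or an ancestor of $i$. By (1), this implies the error formula.

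*Step 1: the measurements.* Since $T$ is causal, every $\chi\in L^2(0,\tau)$ satisfies $\int_0^t(V_t^k\kappa_t)\chi=(T(1-T)^k\chi)(t)$. Extend $V_t^k\kappa_t$ by zero to $(0,\tau)$. If $\psi$ vanishes near $0$, it follows that
$$\int_0^\tau\psi(t)\,V_t^k\kappa_t\,dt=V_\tau^k(1-V_\tau)\psi.$$
The Taylor coefficients of $h_j$ are absolutely summable. So (2) for $j\in\mathcal N_i$ and the stochastic Fubini theorem give
$$\int_0^\tau\psi\,dY_{ji}=\langle\psi,x_0\rangle+I_\tau(b_j,\psi),\qquad b_j=(1-z)h_j+\sigma_{ji}e_{ji},\tag{3}$$
where $e_{ji}$ is the coordinate vector of the arc $(j,i)$. By continuity, (3) extends to all $\psi\in L^2(0,\tau)$.

*Step 2: the filter.* By (A2), no $h_j$ with $j\in\mathcal N_i$ has a component on an arc entering $i$. Hence, for any $f=(f_j)_{j\in\mathcal N_i}$,
$$\Big|\sum_jf_jb_j\Big|^2=|1-z|^2\Big|\sum_jf_jh_j\Big|^2+\sum_j\sigma_{ji}^2|f_j|^2.\tag{4}$$
The Gram matrix of the $b_j$ is thus real rational and positive definite on the unit circle. By the spectral factorization theorem [18], any such matrix equals $Q^*Q$ on the circle, where $Q$ and $Q^{-1}$ have entries in $\mathcal R$. Set
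$$u=Q(0)^{-T}\mathbf 1,\qquad\rho_i=1/|u|,\qquad(f_{ij})_j=\rho_i^2Q^{-1}u,\qquad h_i=\sum_jf_{ij}b_j.$$
Then $\sum_jf_{ij}(0)=1$, and $|h_i|=\rho_i$ on the circle. For every $f$ with entries in $\mathcal R$,
$$\Big\langle h_i,\sum_jf_jb_j\Big\rangle=\langle\rho_i^2u,Qf\rangle=\rho_i^2\sum_jf_j(0).\tag{5}$$
By the Cauchy–Schwarz inequality, $(f_{ij})_j$ is therefore the unique minimizer in
$$\rho_i=\min\Big\{\Big\|\sum_jf_jb_j\Big\|:\ \sum_jf_j(0)=1\Big\}.\tag{6}$$
None of these objects involves $\phi$.

*Step 3: optimality.* Define
$$x_i(\tau)=\sum_j\int_0^\tau f_{ij}(V_\tau)\kappa_\tau\,dY_{ji}.$$
Equations (1) and (3) give (2). We claim that
$$\operatorname{Cov}\Big(x_i(\tau),\int_0^\tau\psi\,dY_{ji}\Big)=\rho_i^2\langle\kappa_\tau,\psi\rangle.$$
For $\psi\in V_\tau^k\mathcal K$, this follows from (1) and (5). The orthogonal complement of all these spaces is invariant under $V_\tau$, so both sides vanish on it. This proves the claim. Lemma 1, with $\eta=\rho_i^2J(\tau)^{-1}\phi(\tau)$, now shows that $x_i(\tau)$ is the unique selfish position.

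*Step 4: the recursion.* For $\lambda=\Lambda(\rho,\sigma)$ and $|z|=1$,
$$\rho^2|1-z|^2+\sigma^2=|\lambda-(\lambda-\sigma)z|^2.$$
Let $b$ be a convex combination of the $b_j$. Testing (6) with $\lambda b/(\lambda-(\lambda-\sigma)z)$ shows that
$$|b|^2\le\rho^2|1-z|^2+\sigma^2\ \text{ on the circle}\quad\Longrightarrow\quad\rho_i\le\Lambda(\rho,\sigma).\tag{7}$$
Taking $b=b_j$ gives the stated bound. If $j$ is the only neighbor, we may take $Q=\lambda-(\lambda-\sigma_{ji})z$ with $\lambda=\Lambda(\rho_j,\sigma_{ji})$, and then $\rho_i=\lambda$. $\Box$

**Remark 2.** *Selfish followers thus reach mean square consensus exactly when $p(t)\to0$. This includes $g\equiv1$, which the hypotheses of [2] exclude.*

**Remark 3.** *On a directed tree rooted at the leader with unit intensities, $\rho_i=\lambda_{d_i}$, where*
$$\lambda_0=0,\qquad\lambda_{d+1}=\tfrac12\Big(1+\sqrt{1+4\lambda_d^2}\Big),\qquad\lambda_d\sim d/2.$$
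*This is the sequence of Nesterov's accelerated gradient method [19]. With $y=\dot Y_{ji}$, the filter above satisfies $x_i=T(\rho_iy-(\rho_i-1)x_i)$. Equivalently, $x_i=\phi^T\hat\theta_i$ with $\dot{\hat\theta}_i=\rho_iJ^{-1}\phi\,(y-x_i)$. This is a feedback law with a velocity estimator, as in [2], but with two different gains.*

The next theorem shows that, for bounded degrees, no arrangement of redundant paths does much better than a tree. Put
$$M=\max_i\rho_i,\qquad\Delta=\max_i\sum_{j\in\mathcal N_i}\sigma_{ji}^{-2},\qquad\beta=\sum_{(0,k)\in\mathcal E}\sigma_{0k}^{-2}.$$
For unit intensities, $\Delta$ is the largest in-degree and $\beta$ is the out-degree of the leader.

**Theorem 2.** *Under (A1) and (A2),*
$$M\log(\sqrt\beta\,M)\ge\frac{D-1}{\pi\sqrt\Delta}.\tag{8}$$
*In particular, for unit intensities and $D\ge2$,*
$$\frac{D-1}{\pi\sqrt\Delta\,\log(\sqrt\beta\,D)}\le M\le\lambda_D\le D.\tag{9}$$
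*The logarithm in (8) cannot be removed. There are networks satisfying (A1) and (A2), with unequal intensities, $\Delta=2$, $\beta=1$ and arbitrarily large $M$, for which $M\log M\le2D$.*

**Proof.** We follow the noise that enters on the leader's arcs. For $i\ge1$ let
$$F_i=\sum_{(0,k)\in\mathcal E}(h_i)_{0k}/\sigma_{0k}.$$
With $f_{i0}=0$ when $0\notin\mathcal N_i$, the definition of $h_i$ gives
$$F_i=f_{i0}+(1-z)\sum_{j\in\mathcal N_i\setminus\{0\}}f_{ij}F_j.$$
By induction, $F_i(0)=1$.

On the unit circle, (2), (4) and the Cauchy–Schwarz inequality give
$$|F_i|\le\sqrt\beta M,\qquad\sum_j|f_{ij}|\le K:=\sqrt\Delta\,M.$$
Induction on $d\ge1$ now shows that
$$|F_i|\le\sqrt\beta M\,(K|1-z|)^{d-1}\qquad\text{whenever }d_i\ge d.$$
The first follower in a topological order measures only the leader. It has $\rho_i=\sigma_{0i}$, so $K\ge1$.

Take $i$ with $d_i=D$. Use the last bound for $|\omega|\le1/K$, together with $|1-e^{\mathrm i\omega}|\le|\omega|$, and use $|F_i|\le\sqrt\beta M$ elsewhere. Jensen's formula yields
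$$0=\log|F_i(0)|\le\log(\sqrt\beta M)+\frac{D-1}{2\pi}\int_{-1/K}^{1/K}\log(K|\omega|)\,d\omega=\log(\sqrt\beta M)-\frac{D-1}{\pi K}.$$
This is (8). For unit intensities, Theorem 1 applied along shortest paths gives $M\le\lambda_D\le D$, and (9) follows.

For the last assertion, take $L\ge35$ and $\ell=\lfloor\log_2(L^2/32)\rfloor$. Follower 1 measures the leader. It is measured, with intensity $L$, by $2^\ell$ followers, each of which starts a branch. These followers have $\rho=\Lambda(1,L)\in[L,L+1]$. All other arcs have unit intensity.

Now repeat the following round $\ell$ times. Pair the branch ends, and let one new follower measure each pair. Continue from each new follower by a chain until $\rho\ge L$ for the first time. Each chain step raises $\rho$ by an amount in $[1/2,1]$.

After each round the branches are isomorphic, and they share no noise except $W_{01}$. On the circle, consider
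$$q_i=\frac{|F_i|^2}{\rho_i^2-|F_i|^2}.$$
Initially $q_i=|1-z|^2/L^2\le4/L^2$, and by (4) a chain step does not increase $q_i$. At a merger of $j$ and $j'$, the two filters coincide by symmetry and the uniqueness in (6). Moreover,
$$\Big|\frac{b_j+b_{j'}}2\Big|^2=|1-z|^2\Big(|F_j|^2+\frac{\rho_j^2-|F_j|^2}2\Big)+\frac12.$$
So a merger at most doubles $q_i$, and $q_i\le1/8$ throughout.

The bracket above is then at most $\frac59\rho_j^2$. If $\rho_j\le L+1$, (7) shows that the new follower has $\rho\le\frac34(L+1)+1\le\frac45L$. Its chain therefore has at least $L/5$ steps and ends with $\rho\in[L,L+1]$. We obtain $L\le M\le L+1$ and $D\ge\ell L/5$, which gives $M\log M\le2D$ for large $L$. $\Box$

**Remark 4.** *Take the points of $\mathbb Z_{\ge0}^m$ within graph distance $D$ of the origin, with the leader at the origin, arcs directed outward and unit intensities. By (9), the worst error is $D^{2-o(1)}p(t)$ in every fixed dimension $m$.*

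### 3.2. Switching topology

The proof of (8) rests on the factor $1-z$, which makes each follower attenuate the fast components of its neighbors' motion. We now avoid this loss by letting each follower measure its neighbors only while their estimates are frozen.

Let $D\ge3$ and $2\le w\le D$. We consider digraphs with layers $1,\dots,D$. Layer 1 consists of follower 1, which measures the leader. Every follower in layer 2 measures follower 1. Every follower in a layer $k\ge3$ measures $w$ followers of layer $k-1$. We use two families.

- In $\mathcal T_{w,D}$, layer $k\ge2$ has $w^{D-k}$ followers. The neighbor sets within each layer $k\ge3$ are disjoint.
- In $\mathcal C_D$, we take $w=D$, and each layer $k\ge2$ has $D$ followers. Thus $n=D^2-D+1$.

A *switching signal* selects a spanning subgraph at each time. It is deterministic, known to the agents, and has finitely many switches in any bounded interval. Matrix inequalities below refer to the positive semidefinite order.

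**Lemma 3.** *Let $\nu>0$, $\zeta_m=\nu4^{-m}$ and $Z=\operatorname{diag}(\zeta_0,\dots,\zeta_N)$. If $18\zeta_m\le r_m\le36\zeta_m$ for $0\le m\le N$, then $C=(r_{\max(l,m)})_{l,m}$ satisfies $C\ge4Z$.*

**Proof.** Put $r_{N+1}=0$. Then $r_m-r_{m+1}\ge9\zeta_m$. The matrix $C$ is the covariance of the tail sums of independent variables with variances $r_m-r_{m+1}$. Hence, with $u_{N+1}=0$, the triangle inequality gives
$$u^TC^{-1}u=\sum_{m=0}^N\frac{(u_m-u_{m+1})^2}{r_m-r_{m+1}}\le\frac19\Big(1+\frac12\Big)^2u^TZ^{-1}u=\frac14u^TZ^{-1}u.\qquad\Box$$

**Theorem 3.** *Assume (A3), let $g$ be arbitrary, and let $\mathcal G$ be $\mathcal T_{w,D}$ or $\mathcal C_D$.*

*(i) On every fixed spanning subgraph satisfying (A1), some selfish follower has*
$$E_\theta(x_i(t)-x_0(t))^2\ge\frac{(D-1)^2}{\pi^2w\log^2D}\,p(t)\qquad\text{for all }t>0.$$

*(ii) There is a switching signal under which the selfish protocol exists, and each follower's position is almost surely unique once it has begun to measure. Every follower satisfies*
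$$E_\theta(x_i(t)-x_0(t))^2\le576\,\frac Dw\,p(t)\qquad\text{whenever }J(t)\ge4.$$
*On $\mathcal C_D$ this bound is $576\,p(t)$, whatever the number of agents.*

*(iii) Under any switching signal, suppose that a linear protocol $x_i(t)=\sum_j\int_0^tk_{ij}(t,r)\,dY_{ji}(r)$, with deterministic kernels, has error at most $\gamma p(t)$ for all $i$, all $\theta$ and all $t\ge t_0$. Then $\gamma\log(8\gamma)\ge D/(6w)$.*

**Proof.** Part (i) follows from (9), since such a subgraph has depth $D$, $\beta=1$ and $\Delta\le w$.

For the other parts, write $x_i=G\hat\theta_i$ with $\hat\theta_0=\theta$, and use the time $s=J(t)=\int_0^tG^2$. After multiplication by $G$, the measurements become $\hat\theta_j\,ds+d\widetilde W_{ji}(s)$, with independent standard Brownian motions $\widetilde W_{ji}$. An error $\gamma p(t)$ in $x_i$ corresponds to an error $\gamma/s$ in $\hat\theta_i$.

*The switching signal.* Put $\nu=D/w$. In each epoch $4^m\le s<4^{m+1}$, $m\ge0$, give consecutive slots to the layers $1,\dots,D$, in this order. The arcs entering a layer are present only during its slots.

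- The slots of layer 1 in epochs $0,\dots,m$ have total length $4^m/(18\nu)$.
- The slot of layer 2 in epoch $m$ has length $4^m/\nu$.
- Each later slot in epoch $m$ has length $4^m/D$.

These slots fit into the epoch. Follower 1 uses its sample mean, which has variance $18\zeta_m$ after epoch $m$.

*The selfish response.* Fix a number $N$ and consider the epochs $0,\dots,N$. Let $C_k$ be the covariance matrix of the end-of-slot estimates of one follower in layer $k$. Let $\bar C_k$ be the corresponding matrix for the average of the neighbors of a follower in layer $k+1$.

The estimates of those neighbors are constant during this follower's slots. Average its measurements over each slot and over the neighbors. This gives a Gaussian vector $y$ with mean $\theta\mathbf 1$ and covariance
$$S_k=\bar C_k+Z.$$
For a positive definite matrix $S$, define
$$r_m(S)=\min\{u^TSu:\ \mathbf 1^Tu=1,\ u_l=0\text{ for }l>m\}.$$
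The minimizer for $S_k$ gives an estimate $X_m=u^Ty$ with $\operatorname{Cov}(X_m,y_l)=r_m(S_k)$ for all $l\le m$.

By symmetry among the neighbors and within each slot, the covariance of $X_m$ with any measured increment of length $\delta$ up to that time is $\delta\,r_m(S_k)$. Lemma 1 shows that $X_m$ is the unique selfish estimate. The same argument applies partway through a slot.

Thus the vector of estimates is $H_ky$, where $H_k$ is lower triangular, $H_k\mathbf 1=\mathbf 1$, and
$$C_{k+1}=H_kS_kH_k^T=\big(r_{\max(l,m)}(S_k)\big)_{l,m}.$$
We shall prove by induction on $k$ that
$$18\zeta_m\le r_m(S_k)\le36\zeta_m\qquad(0\le m\le N).\tag{10}$$
Whenever (10) holds, Lemma 3 gives $C_{k+1}\ge4Z$, so $H_k$ is invertible. Then $u\mapsto H_k^Tu$ is a bijection of the constraint set defining $r_m$, and
$$r_m(H_kSH_k^T)=r_m(S)\qquad\text{for every }S>0.\tag{11}$$
For layer 1 we have $\bar C_1=C_1=(18\zeta_{\max(l,m)})\ge4Z$ and $r_m(C_1)=18\zeta_m$.

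*The digraph $\mathcal T_{w,D}$.* Let $A_k$ be the part of $C_k$ due to $\widetilde W_{01}$. Distinct neighbors share no other noise, so
$$A_1=C_1,\qquad A_{k+1}=H_kA_kH_k^T,\qquad\bar C_k=A_k+(C_k-A_k)/w.$$
Assume that $r_m(A_k)=18\zeta_m$ and $4Z\le C_k\le2A_k$, as holds for $k=1$. Then $Z\le A_k/2$ and $(C_k-A_k)/w\le A_k/2$. Hence $A_k\le S_k\le2A_k$, which gives (10). It follows that $4Z\le C_{k+1}\le2A_{k+1}$, and $r_m(A_{k+1})=18\zeta_m$ by (11).

*The digraph $\mathcal C_D$.* Here the $D$ followers of a layer have the same neighbors and independent measurement noises, so
$$\bar C_{k+1}=H_k(\bar C_k+Z/D)H_k^T.$$
Assume, as holds for $k=1$, that
$$\bar C_k\ge3Z,\qquad18\zeta_m\le r_m(\bar C_k)\le18\zeta_m\Big(1+\frac1{3D}\Big)^{k-1}.$$
Then $\bar C_k\le S_k\le\frac43\bar C_k$, and (10) follows from $\frac43e^{1/3}<2$. Consequently $\bar C_{k+1}\ge\frac34C_{k+1}\ge3Z$. The bounds on $r_m(\bar C_{k+1})$ follow from (11) and $Z/D\le\bar C_k/(3D)$.

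This proves (10) for both families and every $N$. At a time $4^{m+1}\le s<4^{m+2}$, each follower may still use its estimate from epoch $m$. Its error is therefore at most $36\nu4^{-m}\le576\nu/s$, which proves (ii).

*Linear protocols.* Let $s_0=J(t_0)$, where we may take $t_0>0$. The error bound holds for all $\theta$, so each $\hat\theta_i(s)$ is unbiased for $s\ge s_0$. Let $\mu_i(s)$ be its mean when the leader's constant signal $\theta$ is replaced by $\mu_0=1_{[s_0,\infty)}$. By linearity,
$$1-\mu_i(s)=\operatorname{Cov}\big(\hat\theta_i(s),\widetilde W_{01}(s_0)\big)\le\sqrt{\gamma s_0/s}\qquad(s\ge s_0).$$
Since $\mu_i(s_0)=0$, we get $\gamma\ge1$. Also $\mu_i(s)\ge1/2$ for $s\ge4\gamma s_0$.

The noises on the arcs entering $i$ are independent of its neighbors' positions. So the squared $L^2$ norms of its kernels, in the new time, sum to at most $\gamma/s$. Therefore
$$\mu_i(s)^2\le\frac\gamma s\sum_{j\in\mathcal N_i}\int_{s_0}^s\mu_j^2.$$
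By induction, a follower in layer $k$ satisfies
$$\int_{s_0}^s\mu_i^2\le s\,\frac{(\gamma w\log(s/s_0))^k}{k!}.$$
At $s=8\gamma s_0$ the left side is at least $s/8$. Taking $k=D\ge3$ and using $D!\ge(D/e)^D$, we obtain $\gamma w\log(8\gamma)\ge D/(2e)\ge D/6$. $\Box$

**Remark 5.** *With the behavior of its neighbors held fixed, a follower never loses by measuring longer. The improvement in (ii) comes from changing how those neighbors move.*

## 4. Numerical example

The values in this section are computed from the formulas above.

Take four agents with unit intensities and arcs $(0,1)$, $(1,3)$, $(3,2)$, $(0,2)$. This is an acyclic subgraph of the example in [2]. Then $\rho_1^2=1$ and $\rho_3^2=\lambda_2^2\approx2.618$. For follower 2 we may take $Q=\operatorname{diag}(1,\lambda_3-(\lambda_3-1)z)$, so
$$\rho_2^2=(1+\lambda_3^{-2})^{-1}\approx0.828.$$
Let $g\equiv1$, with both initial values of the leader unknown. Then $p(t)=4/t$, and the errors of followers 1, 2 and 3 are approximately $4/t$, $3.31/t$ and $10.47/t$.

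Next take $\mathcal C_D$ with $D=10^6$, under (A3). By (8), every fixed subgraph satisfying (A1) has $M\log M>318$. Some follower then has error above $5300\,p(t)$, whereas switching keeps all errors at most $576\,p(t)$ once $J(t)\ge4$. The constants are not optimized, and our bounds guarantee a separation only for very large networks.

## 5. Conclusion

On a fixed rooted acyclic network, the error of a selfish follower is the product of a factor determined by the leader and a factor determined by the network. With bounded degrees and unit intensities, the worst network factor is quadratic in the depth up to logarithms. On two layered families, with the leader's initial position known, switching reduces it to within a logarithmic factor of the best that any linear protocol can achieve.

We have not treated digraphs with cycles, where a follower's motion returns in its own measurements. We also leave open whether Theorem 3(ii) extends to an unknown initial position, and whether the logarithm in (9) is needed when all intensities are equal.
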